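# The Price of Certain Answers for SPARQL: Tight Bounds for All Semantics that Respect Boolean Query Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corman and Xiao listed five requirements for a semantics of SPARQL over a knowledge base (KB), the first being agreement with certain answers on unions of conjunctive queries (UCQs). They asked what happens under further requirements. We add one: equivalent Boolean queries must receive the same answer. For SPARQL with SELECT, UNION, JOIN and OPTIONAL under set semantics, we determine the least combined complexity that a semantics meeting these requirements can have. It is alternating exponential time with polynomially many alternations for DL-Lite$_{\mathcal R}$ and $\mathcal{EL}$, coN3ExpTime for $\mathcal{ALC}$, and Tower for $\mathcal{SH}$. Each lower bound holds over one fixed KB, for *every* semantics that satisfies the first requirement and the new one. Each is attained by a semantics that satisfies all six. For individual DL-Lite$_{\mathcal R}$ TBoxes we prove a dichotomy between PSpace and the alternating exponential bound, with a polynomial-time criterion. Our reduction also shows that the PSpace upper bound stated by Corman and Xiao for their semantics fails unless PSpace = NExpTime.

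## 1 Introduction

SPARQL queries are evaluated over graphs, whereas a Description Logic (DL) knowledge base describes many graphs at once. For UCQs, the accepted way to bridge this gap is to return the *certain answers*, which hold in every model. The SPARQL entailment regimes [14] miss some of them, because they never match a variable to an anonymous element.

Corman and Xiao [8] approached this mismatch axiomatically. They stated five requirements and proposed a semantics based on canonical models. They reported that over DL-Lite$_{\mathcal R}$ KBs it can be evaluated in PSpace, like SPARQL over a plain graph. Their main closing question is whether a longer list of requirements can still be met for reasonably expressive DLs. If not, they note, this would speak in favour of the entailment regimes.

None of the five requirements asks that equivalent queries be answered alike, although every query optimizer relies on this. We add this requirement for Boolean queries only. It can be met, but it has a high price, even over a very small KB.

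**Example 1.**

- $\mathcal A=\{\mathtt{Person}(\mathtt{Alice})\}$
- $\mathcal T=\{\mathtt{Person}\sqsubseteq\exists s,\ \exists s^-\sqsubseteq\mathtt{Person}\mid s\in\{\mathtt{hasMother},\mathtt{hasFather}\}\}$

Over this KB, certain answers to UCQs can be recognized in NP. We show that any semantics that returns them, and treats equivalent Boolean queries alike, is hard for AExp$_{\rm pol}$. This is the class of problems decidable in alternating exponential time with polynomially many alternations, and it contains NExpTime.

Nothing else is assumed about the semantics. It need not be compositional, or be defined from models. The same two assumptions force coN3ExpTime-hardness over a fixed $\mathcal{ALC}$ KB, and non-elementary complexity over a fixed $\mathcal{SH}$ KB. For these two logics, the combination is therefore provably harder than both SPARQL evaluation and UCQ answering. All three bounds are optimal (Theorem 1). For DL-Lite$_{\mathcal R}$ we also determine the optimal complexity for each single TBox (Theorem 2).

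Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the requirements. Section 5 defines the semantics used for the upper bounds. Section 6 presents the main results and the idea behind them. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graphs and SPARQL

We follow the conventions of [8]. A *graph* is a possibly infinite set of atoms $A(d)$ and $r(d,e)$, and interpretations are viewed as graphs. *SUJO queries* are given by the grammar

$$q::=t\mid \mathrm{SELECT}_X\,q\mid q\ \mathrm{UNION}\ q\mid q\ \mathrm{JOIN}\ q\mid q\ \mathrm{OPT}\ q,$$

where $t$ is an atom over variables and individuals. We write $\mathsf{vars}(q)$ for the variables projected by $q$, and $\mathrm{SELECT}_X\,q$ requires $X\subseteq\mathsf{vars}(q)$. "Query" means SUJO query, and *SJO* queries are those without UNION.

The set $\mathsf{sparqlAns}(q,G)$ of answers over a graph $G$ consists of partial mappings and is defined as in [19]. An atom returns its matches, SELECT projects, and UNION is set union. JOIN returns the set $\Omega_1\bowtie\Omega_2$ of unions of compatible mappings. OPT returns the left join

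$$\mathsf{lj}(\Omega_1,\Omega_2)=(\Omega_1\bowtie\Omega_2)\cup\{\omega\in\Omega_1\mid \omega\text{ is compatible with no member of }\Omega_2\}.$$

A query is *Boolean* if $\mathsf{vars}(q)=\emptyset$. It is then *true* if it returns the empty mapping. Two queries are *equivalent* if they have the same answers over every graph, finite or infinite.

### 2.2 Knowledge Bases, UCQs and Certain Answers

We refer to [4, 18] for the DLs used here. A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ is always satisfiable and has a nonempty ABox. Its individuals form the set $\mathsf{aDom}(\mathcal K)$ and denote themselves. A *role* is a role name or its inverse.

A conjunctive query (CQ) is a SELECT over a join of atoms without individuals. A UCQ is a union of CQs that project the same variables. The set $\mathsf{certAns}(q,\mathcal K)$ contains the mappings into $\mathsf{aDom}(\mathcal K)$ that answer the UCQ $q$ in every model.

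A *canonical model* is a model that maps into every model by a homomorphism fixing the individuals. We do not assume that it is unique.

### 2.3 Complexity Classes

N3ExpTime is nondeterministic triply exponential time. Tower is time bounded by a tower of exponentials of elementary height [23]. Hardness for Tower refers to elementary reductions, and all other hardness to polynomial-time reductions.

## 3 SPARQL over a DL KB: Earlier Semantics and Bounds

Let $E(\mathcal K)$ be the set of atoms over $\mathsf{aDom}(\mathcal K)$ entailed by $\mathcal K$. On our fragment, the entailment regime returns

$$\mathsf{eRAns}(q,\mathcal K)=\mathsf{sparqlAns}(q,E(\mathcal K)).$$

Ahmetaj et al. [1] recover certain answers for well-designed queries. The semantics $\mathsf{mCanAns}$ of [8] covers all SUJO queries. It evaluates a query over a canonical model and then trims the resulting mappings. A Boolean SJO query leaves nothing to trim, so there $\mathsf{mCanAns}$ is plain evaluation over the canonical model.

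Other semantics for queries with negation use cores [11], minimal models [9], or all models [15, 17]. The last two choices lead to undecidability already for lightweight DLs. The lower bounds in this literature each concern a particular semantics, and leave open whether a better choice would avoid them.

The closest earlier bounds come from logic. The first-order theory of the binary tree with two successors has alternating exponential complexity [12, 25], and Compton and Henson [7] developed lower bounds that pass to subtheories. These results concern sets of sentences true in a structure or in a class of structures. A semantics in our sense need not be of that kind. Its value is prescribed only on queries that are equivalent to UCQs, so our reductions must produce such queries.

We borrow several tools.

- Gurevich and Shelah showed that homomorphism-preserved sentences can be non-elementarily shorter than equivalent UCQs (see [21]). From that line of work we take the idea of making a sentence true as soon as an encoding becomes inconsistent.
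- Nested counters are due to Stockmeyer [24]. Counters stored in trees and checked by a query are familiar in ontology-mediated querying, e.g. in [6].
- The polynomial elimination of definitions comes from [12, 3].
- The simulation of negation by OPT is known from [2, 22].

## 4 Requirements

A *semantics* assigns a set $\mathsf{ans}(q,\mathcal K)$ of mappings to each query and each KB of a given DL.

The family $\mathsf{adm}(q)$ of admissible sets of variables is defined in [8] as follows. For an atom it is $\{\mathsf{vars}(q)\}$. $\mathrm{SELECT}_X$ intersects each member with $X$, JOIN takes pairwise unions, and UNION takes the union of the two families. Finally, $\mathsf{adm}(q_1\,\mathrm{OPT}\,q_2)=\mathsf{adm}(q_1)\cup\mathsf{adm}(q_1\,\mathrm{JOIN}\,q_2)$. By induction, every answer to $q$ over a graph has its domain in $\mathsf{adm}(q)$.

The first five requirements are those of [8].

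**Requirement 1 (Certain answer compliance).** $\mathsf{ans}(q,\mathcal K)=\mathsf{certAns}(q,\mathcal K)$ whenever $q$ is a UCQ.

**Requirement 2 (SPARQL answer compliance).** $\mathsf{ans}(q,\langle\emptyset,\mathcal A\rangle)=\mathsf{sparqlAns}(q,\mathcal A)$.

**Requirement 3 (OPT extension).** Each member of $\mathsf{ans}(q_1,\mathcal K)$ has an extension in $\mathsf{ans}(q_1\,\mathrm{OPT}\,q_2,\mathcal K)$.

**Requirement 4 (Variable binding).** Each member of $\mathsf{ans}(q,\mathcal K)$ has its domain in $\mathsf{adm}(q)$.

**Requirement 5 (Binding provenance).** Each member of $\mathsf{ans}(q_1\,\mathrm{UNION}\,q_2,\mathcal K)\setminus\mathsf{ans}(q_2,\mathcal K)$ has its domain in $\mathsf{adm}(q_1)$, and symmetrically.

The obvious addition is *full invariance*: all equivalent queries have the same answers. Over KBs with a canonical model, this can be achieved only where the entailment regime was already adequate.

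**Proposition 1.** *Let $\mathcal K$ have a canonical model. Some fully invariant semantics satisfies Requirements 1 and 3 over $\mathcal K$ iff $\mathsf{eRAns}$ satisfies Requirement 1 over $\mathcal K$.*

For instance, no such semantics exists over the KB of Example 1. The conflict arises from partial mappings, so we ask for invariance only where these play no role.

**Requirement 6 (Boolean invariance).** If $q$ and $q'$ are equivalent Boolean queries, then $\mathsf{ans}(q,\mathcal K)=\mathsf{ans}(q',\mathcal K)$.

This holds for any semantics that decides Boolean queries by evaluating them over a graph, or a family of graphs, determined by $\mathcal K$.

## 5 Semantics

The semantics of this section show that the six requirements are consistent and that our lower bounds cannot be improved.

### 5.1 Answers over Selected Models

A *selection* assigns to each KB a nonempty set $\mathsf{sel}(\mathcal K)$ of its models. Let $\mathsf{selAns}(q,\mathcal K)$ be the set of mappings into $\mathsf{aDom}(\mathcal K)$ that answer $q$ over every selected model. We require two properties:

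- $\mathsf{sel}(\langle\emptyset,\mathcal A\rangle)=\{\mathcal A\}$;
- $\mathsf{selAns}$ and $\mathsf{certAns}$ agree on UCQs.

**Definition 1.** If the outermost operator of $q$ is not OPT, then $\mathsf{ans}_{\mathsf{sel}}(q,\mathcal K)=\mathsf{selAns}(q,\mathcal K)$. If $q=q_1\,\mathrm{OPT}\,q_2$, then

$$\mathsf{ans}_{\mathsf{sel}}(q,\mathcal K)=\mathsf{selAns}(q,\mathcal K)\ \cup\ \mathsf{lj}\big(\mathsf{ans}_{\mathsf{sel}}(q_1,\mathcal K),\,\mathsf{eRAns}(q_2,\mathcal K)\big).$$

**Proposition 2.** *For every selection, $\mathsf{ans}_{\mathsf{sel}}$ satisfies Requirements 1–6.*

It remains to say which models we select when $\mathcal T\neq\emptyset$.

### 5.2 Canonical Models

A *generator* is a finite directed multigraph together with a set of role atoms over the individuals. The individuals are vertices without incoming edges. Vertices carry sets of concept names, and edges carry sets of roles.

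The elements of its *unfolding* are the paths that start at an individual. A path has the concept names of its last vertex. It is linked to each one-edge extension by the roles of that edge. The given role atoms link the individuals.

For a Horn-$\mathcal{ALCHI}$ KB, one can compute in exponential time a generator whose unfolding is a model yielding exactly the certain answers to CQs, and hence to UCQs [5]. We select this model.

For DL-Lite$_{\mathcal R}$ we select the unfolding of the following standard generator. It is computable in polynomial time, and its unfolding is a canonical model. Order roles by entailed inclusion, and fix one representative of each class of equivalent satisfiable roles. The vertices are the individuals and these representatives. The edges are:

- $R\rightsquigarrow S$, if $S$ is minimal with $\mathcal T\models\exists R^-\sqsubseteq\exists S$, and $\mathcal T\not\models R^-\sqsubseteq S$;
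- $a\rightsquigarrow S$, if $S$ is minimal with $\mathcal K\models\exists S(a)$, and no individual $c$ has $\mathcal K\models S(a,c)$.

The individuals carry $E(\mathcal K)$. Vertex $S$ carries the concept names implied by $\exists S^-$, and each edge into $S$ carries the roles implied by $S$.

**Definition 2.** A DL-Lite$_{\mathcal R}$ TBox is *thin* if no role lies on two distinct simple cycles of $\rightsquigarrow$.

Equivalently, no role has two successors inside its own strongly connected component. This can be tested in polynomial time. The TBox of Example 1 is not thin, but it becomes thin if one of its two roles is dropped.

### 5.3 Forest Models

For a $\mathcal{SHI}$ KB, write the concept inclusions as $\top\sqsubseteq C_{\mathcal T}$, with $C_{\mathcal T}$ in negation normal form. Let $k$ be the number of its existential subconcepts.

A *forest* is a graph over the symbols of $\mathcal K$ on a prefix-closed subset of $\mathsf{aDom}(\mathcal K)\cdot\{1,\dots,k\}^*$. Each of its role atoms links two individuals, or a parent and a child. A *forest model* is a model obtained by closing a forest under the role inclusions and transitivity axioms. We select all forest models. Lemma 1 confirms that this is a selection.

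## 6 Complexity

We study the combined complexity of the following problem.

> **EVAL$_{\mathsf{ans}}$**
> **Input:** KB $\mathcal K$, query $q$, mapping $\omega$
> **Decide:** $\omega\in\mathsf{ans}(q,\mathcal K)$

Over plain graphs it is PSpace-complete [19, 22].

| $\mathcal L$ (lower bound) | $\mathcal L'$ (upper bound) | UCQs over $\mathcal L$ | Optimal class $\mathcal C$ for SUJO |
|---|---|---|---|
| DL-Lite$_{\mathcal R}$ | DL-Lite$_{\mathcal R}$ | NP | AExp$_{\rm pol}$ |
| $\mathcal{EL}$ | Horn-$\mathcal{ALCHI}$ | NP | AExp$_{\rm pol}$ |
| $\mathcal{ALC}$ | $\mathcal{ALCHI}$ | ExpTime | coN3ExpTime |
| $\mathcal{SH}$ | $\mathcal{SHI}$ | 2ExpTime | Tower |

*Table 1. The third column recalls known results (see [18]). The last column is Theorem 1.*

**Theorem 1.** *For each row of Table 1:*

1. *There is an $\mathcal L$ KB $\mathcal K$ such that EVAL$_{\mathsf{ans}}$ is $\mathcal C$-hard for every semantics satisfying Requirements 1 and 6. This holds with $\mathcal K$ fixed and for Boolean queries.*
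2. *There is a semantics for $\mathcal L'$ KBs that satisfies Requirements 1–6 and has EVAL$_{\mathsf{ans}}$ in $\mathcal C$.*

**Theorem 2.** *For DL-Lite$_{\mathcal R}$:*

1. *For every TBox that is not thin, there is an ABox such that EVAL$_{\mathsf{ans}}$ is AExp$_{\rm pol}$-hard over the resulting KB, for every semantics satisfying Requirements 1 and 6.*
2. *For every thin TBox, the same holds with PSpace in place of AExp$_{\rm pol}$.*
3. *One semantics satisfying Requirements 1–6 has EVAL$_{\mathsf{ans}}$ in AExp$_{\rm pol}$ in general, and in PSpace on the class of KBs with thin TBoxes.*

The reduction also applies directly to the semantics of [8].

**Corollary 1.** *Over the KB of Example 1, EVAL$_{\mathsf{mCanAns}}$ is AExp$_{\rm pol}$-hard for Boolean SJO queries, whichever canonical model is used. Hence the PSpace upper bound stated for SJO and SUJO in [8, Table 2] implies PSpace = NExpTime.*

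We sketch the lower bound for Example 1. A line of $2^n$ mother and father steps spells the truth table of an $n$-ary Boolean function. Consider two properties of a graph:

- *Conflict:* some element is reached by two such lines with different tables.
- *Full:* every table occurs.

Both are expressible by very large UCQs. In a graph that satisfies Full but not Conflict, quantifying over ancestors amounts to quantifying over Boolean functions. A second-order propositional sentence $\Phi$ can then be evaluated inside the graph, and the result does not depend on the graph.

We build a query of polynomial size that says "Conflict, or Full and $\Phi$ evaluates to true". Up to an auxiliary test on two marker predicates, it is equivalent to "Conflict or Full" if $\Phi$ is true, and to "Conflict" otherwise. The first UCQ is certain and the second is not. Requirements 1 and 6 therefore force the semantics to decide $\Phi$.

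With disjunction in the TBox, each model chooses bits, and the query becomes true whenever these choices fail to form a counter. In $\mathcal{ALC}$ this yields a counter with triply exponentially many values. A transitive super-role allows counters to be nested to any depth.

The upper bounds use the locality of first-order logic, except for $\mathcal{SHI}$, where we use Rabin's theorem.

## 7 Conclusion and Perspectives

For invariance under query equivalence, the closing question of [8] has a precise answer. Over KBs with a canonical model, full invariance is achievable only where the entailment regime already returns the certain answers. Boolean invariance is achievable for all the DLs considered here, at the cost shown in Table 1. Unless PSpace = AExp$_{\rm pol}$, the DL-Lite$_{\mathcal R}$ TBoxes that cause no overhead are exactly the thin ones.

Our hard queries nest OPT and SELECT without bound and are not well-designed. The optimal complexity for bounded nesting remains to be determined, as does a classification of individual TBoxes beyond DL-Lite$_{\mathcal R}$.

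One could also strengthen Requirement 6 to cover queries that agree on all *finite* graphs. Our lower bounds then hold unchanged, but we do not claim the upper bounds for that variant.

## A Proof of Proposition 1

The entailment regime is evaluation over one graph. It is therefore fully invariant and satisfies Requirement 3, which gives the "if" direction.

Conversely, let $\mathsf{ans}$ be fully invariant and satisfy Requirements 1 and 3 over $\mathcal K$. Let $\omega$ be a certain answer to a UCQ. Since $\mathcal K$ has a canonical model, $\omega$ is a certain answer to one of its CQs, say $h=\mathrm{SELECT}_X\,b$.

The query $h\ \mathrm{OPT}\ b$ is equivalent to the CQ $\mathrm{SELECT}_{\mathsf{vars}(b)}\,b$. So $\omega$ extends to a certain answer to the latter. This extension maps all atoms of $b$ into $E(\mathcal K)$, hence $\omega\in\mathsf{eRAns}(h,\mathcal K)$. The inclusion of $\mathsf{eRAns}$ in $\mathsf{certAns}$ always holds for UCQs. ∎

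## B Proof of Proposition 2

Requirement 1 holds because the outermost operator of a UCQ is not OPT. Requirement 2 follows by induction, since $\mathsf{selAns}$ and $\mathsf{eRAns}$ are both evaluation over $\mathcal A$ when $\mathcal T=\emptyset$. Requirement 3 is a property of the left join. Requirement 4 follows by induction from the definition of $\mathsf{adm}$.

For Requirement 5, let $\omega\in\mathsf{selAns}(q_1\,\mathrm{UNION}\,q_2,\mathcal K)$ have its domain outside $\mathsf{adm}(q_1)$. Then $\omega$ answers $q_2$ in every selected model. Hence $\omega\in\mathsf{selAns}(q_2,\mathcal K)\subseteq\mathsf{ans}_{\mathsf{sel}}(q_2,\mathcal K)$.

For Requirement 6, a left join of Boolean answer sets returns its first argument. By induction, $\mathsf{ans}_{\mathsf{sel}}$ equals $\mathsf{selAns}$ on Boolean queries, and the latter is invariant. ∎

**Lemma 1.** *Every model $\mathcal I$ of a $\mathcal{SHI}$ KB receives a homomorphism, fixing the individuals, from a forest model. Hence forest models yield the certain answers to UCQs.*

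*Proof.* We build a forest and a map $f$ into $\mathcal I$, starting from the identity on individuals. Whenever $f(d)$ satisfies the $i$-th existential subconcept, add a child $d\cdot i$ and map it to a witness. Copy from $\mathcal I$ the concept names, and the role atoms between individuals and between parents and children.

Let $\mathcal J$ be the closure under the role axioms. Then $f$ is a homomorphism from $\mathcal J$, because $\mathcal I$ satisfies these axioms. By induction on the subconcepts $C$ of $C_{\mathcal T}$, $f(d)\in C^{\mathcal I}$ implies $d\in C^{\mathcal J}$. So $\mathcal J$ is a model. ∎

## C Complexity Proofs: Lower Bounds

### C.1 From Sentences to Queries

A *program* over a relational signature $\sigma$ is a list of definitions $P_i(\bar x_i):=\varphi_i$. Each $\varphi_i$ is a first-order formula with equality over $\sigma\cup\{P_1,\dots,P_{i-1}\}$. A program is *positive* if it uses neither negation nor universal quantification. Predicates defined by positive programs are preserved by homomorphisms.

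The next lemma is known [12, 3]. We include a proof.

**Lemma 2.** *From a program one can compute in polynomial time a prenex $\sigma$-formula that defines its last predicate on all structures with at least two elements.*

*Proof.* Add a definition for the complement of each predicate and pass to negation normal form. Defined predicates then occur only positively. Pad them to a common arity. Fix parameters $u\ne v$, and encode each index $j$ by a tuple $\langle j\rangle$ over $\{u,v\}$.

We construct formulas $U_i(\bar z,\bar x)$ such that $U_i(\langle j\rangle,\bar x)$ defines $P_j$ for all $j\le i$. Let $U_0$ be false. Let $\varphi_i'$ be $\varphi_i$ with each $P_j(\bar t)$ replaced by $U(\langle j\rangle,\bar t)$, for a new symbol $U$. Write

$$(\bar z=\langle i\rangle\wedge\varphi_i')\vee(\bar z\ne\langle i\rangle\wedge U(\bar z,\bar x))$$

in prenex form $\bar Q\bar y\,\beta$. The matrix $\beta$ is monotone in its $U$-atoms $U(\bar t_1),\dots,U(\bar t_l)$. Let $\beta'$ be $\beta$ with each $U(\bar t_j)$ replaced by $b_j=u$, and put

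$$U_i:=\bar Q\bar y\,\exists b_1\dots b_l\Big(\beta'\wedge\forall\bar w\big(\textstyle\bigvee_j(b_j=u\wedge\bar w=\bar t_j)\to U_{i-1}(\bar w)\big)\Big).$$

This is correct by monotonicity. Since $U_{i-1}$ occurs once, each step adds polynomially many symbols. Finally, quantify $u\neq v$ existentially and pass to prenex form. ∎

From now on, $\sigma$ is a fixed finite signature of unary and binary symbols that includes unary symbols $B_0,B_1$. A $\sigma$-structure is *proper* if $B_0$ and $B_1$ are nonempty and disjoint. A sentence is *stable* if it is preserved by homomorphisms between proper structures.

A *view* $V$ consists of a CQ $D(x)$ and one CQ for each symbol of $\sigma$. For a graph $G$, the domain of the structure $V(G)$ is the set of answers to $D$. Its relations are the answers to the other CQs, restricted to that domain.

**Lemma 3.** *Fix a view $V$. From a program for a stable sentence $\varphi$, one can compute in polynomial time Boolean SJO queries $q_0,q_1$ such that, for $q_\varphi=q_0\ \mathrm{UNION}\ q_1$:*

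1. *$q_0$ is true over $G$ iff $B_0$ and $B_1$ intersect in $V(G)$;*
2. *$q_\varphi$ is true over $G$ iff $q_0$ is, or $V(G)$ is proper and satisfies $\varphi$;*
3. *$q_\varphi$ is equivalent to a Boolean UCQ.*

*Proof.* Proper structures have at least two elements. By Lemma 2, we may thus assume that $\varphi$ is a formula.

*Removing equality.* Let $x\approx y$ say that $x$ and $y$ satisfy the same unary symbols and have the same successors and predecessors under every binary symbol. This is an equality-free formula, and it defines a congruence.

If $M$ is proper, then so is $M/{\approx}$, and there are homomorphisms in both directions. By stability, $M\models\varphi$ iff $M/{\approx}\models\varphi$. The latter holds iff $M$ satisfies $\varphi$ with $=$ replaced by $\approx$. So we may assume that $\varphi$ is built from $\sigma$-atoms by $\wedge,\neg,\exists$.

*Translation.* Let $D^X$ be the join of the queries $D(x)$ for $x\in X$, and let $D^\emptyset=\mathrm{SELECT}_\emptyset D(x)$. For a formula $\psi$ with free variables $X$, we define an SJO query $[\psi]$. Whenever $V(G)$ is proper, it returns exactly the satisfying assignments from $X$ into $V(G)$.

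An atom becomes its defining CQ joined with $D^X$. Conjunction becomes JOIN, and $\exists$ becomes SELECT. For a fresh variable $z$, put

$$[\neg\psi]=\mathrm{SELECT}_X\Big(\big(D^X\ \mathrm{OPT}\ ([\psi]\ \mathrm{JOIN}\ [B_0(z)])\big)\ \mathrm{JOIN}\ [B_1(z)]\Big).$$

If an assignment satisfies $\psi$, then OPT binds $z$ to elements of $B_0$, and the last join rejects all these extensions. Otherwise $z$ stays unbound and the last join succeeds. So the translation is correct. Items 1 and 2 now hold for

$$q_0=[\exists z\,(B_0(z)\wedge B_1(z))],\qquad q_1=[\exists z\,B_0(z)]\ \mathrm{JOIN}\ [\exists z\,B_1(z)]\ \mathrm{JOIN}\ [\varphi].$$

*Item 3.* The condition in item 2 is first-order. We check that it is preserved by any homomorphism $G\to G'$. Such a homomorphism restricts to one from $V(G)$ to $V(G')$, so an intersection of $B_0$ and $B_1$ is preserved. Suppose instead that $V(G)$ is proper and satisfies $\varphi$. Then $B_0$ and $B_1$ are nonempty in $V(G')$. Either they intersect, or $V(G')$ is proper and satisfies $\varphi$ by stability.

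By the classical homomorphism preservation theorem (see [21]), a first-order sentence preserved by all homomorphisms is equivalent to an existential positive sentence. Put that sentence in disjunctive form, eliminate equalities by substitution, and drop unused variables. There is at least one disjunct, since $q_0$ is satisfiable. Each disjunct contains an atom, since $q_\varphi$ is false over the empty graph. The result is a Boolean UCQ. ∎

The following consequence of item 3 is our only use of the requirements.

> **(†)** Under Requirements 1 and 6, the empty mapping belongs to $\mathsf{ans}(q_\varphi,\mathcal K)$ iff $q_\varphi$ is true in every model of $\mathcal K$.

### C.2 Counters that Survive Homomorphisms

A *counter system* has a width $n\ge1$, a height $h$, and arities $a_0=n,a_1,\dots,a_h$. For $1\le k\le h$ and $b\in\{0,1\}$, it has a predicate $\mathrm{Cell}^b_k(\bar x,\bar y)$ with $|\bar x|=a_k$ and $|\bar y|=a_{k-1}$. These predicates are defined by a positive program.

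Put $N_0=2^n$ and $N_k=2^{N_{k-1}}$, and write $v[i]$ for bit $i$ of $v$. In a proper structure, we assign values to tuples as follows.

- A tuple $(p_0,\dots,p_{n-1})$ has *$0$-value* $v<N_0$ if $B_{v[i]}(p_i)$ holds for all $i<n$.
- For $k\geq1$, an $a_k$-tuple $\bar x$ has *$k$-value* $v<N_k$ if, for every $i<N_{k-1}$, some $\bar y$ with $(k-1)$-value $i$ satisfies $\mathrm{Cell}_k^{v[i]}(\bar x,\bar y)$.

A *$k$-code* is a tuple with at least one $k$-value. A proper structure is *clean* if no tuple has two $k$-values, for any $k\le h$.

**Lemma 4.**

1. *Homomorphisms preserve values. Hence a proper structure that maps to a clean structure is clean.*
2. *If a $k$-code exists, then for every $j<k$, every number below $N_j$ occurs as a $j$-value.*
3. *One can compute in polynomial time a program with a sentence $\mathrm{Clean}$ that defines cleanness among proper structures. On clean structures, the program also defines the set $\mathrm{Code}_k$ of $k$-codes and the following relations between codes:*
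   - *$\mathrm{Eq}_k$, $\mathrm{Lt}_k$ and $\mathrm{Succ}_k$: equality, order and successor modulo $N_k$ of their values;*
   - *$\mathrm{Bit}_k(\bar x,\bar y)$, for $k\ge1$: the bit of the value of $\bar x$ at the position given by the $(k-1)$-code $\bar y$ is 1.*

*Proof.* Items 1 and 2 follow by induction on $k$.

For item 3, values at level $0$ are unique by properness. The predicates of that level have quantifier-free definitions of size polynomial in $n$. Let $\mathrm{Clean}_0$ be true. For $k\ge1$, define

$$\begin{aligned}
H^b_k(\bar x,\bar y)&:=\exists\bar y'\,\big(\mathrm{Eq}_{k-1}(\bar y,\bar y')\wedge\mathrm{Cell}^b_k(\bar x,\bar y')\big),\qquad H_k:=H^0_k\vee H^1_k,\\
\mathrm{Code}_k(\bar x)&:=\exists\bar y\,H_k(\bar x,\bar y)\wedge\forall\bar y\,\big(H_k(\bar x,\bar y)\to\exists\bar z\,(\mathrm{Succ}_{k-1}(\bar y,\bar z)\wedge H_k(\bar x,\bar z))\big),\\
\mathrm{Clean}_k&:=\mathrm{Clean}_{k-1}\wedge\neg\exists\bar x\bar y\,\big(\mathrm{Code}_k(\bar x)\wedge H^0_k(\bar x,\bar y)\wedge H^1_k(\bar x,\bar y)\big),\\
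\mathrm{Bit}_k(\bar x,\bar y)&:=\mathrm{Code}_k(\bar x)\wedge H^1_k(\bar x,\bar y).
\end{aligned}$$

Suppose that values are unique below level $k$. Then $\mathrm{Code}_k(\bar x)$ says that the positions at which $\bar x$ has a bit form a nonempty set closed under successor modulo $N_{k-1}$. This means that all positions have a bit, that is, $\bar x$ is a code. A code has two values iff some position has both bits. So $\mathrm{Clean}_k$ expresses uniqueness up to level $k$.

Under that assumption $\mathrm{Bit}_k$ is correct. By item 2, if a $k$-code exists, then quantification over $(k-1)$-codes reaches all bit positions. The remaining relations between two $k$-codes thus have their usual definitions:

- $\mathrm{Eq}_k$: all bits agree.
- $\mathrm{Lt}_k$: at some position the bits are 0 and 1 respectively, and all higher bits agree.
- $\mathrm{Succ}_k$: a bit differs iff all lower bits of the first code are 1.

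Finally, put $\mathrm{Clean}:=\mathrm{Clean}_h$. ∎

Item 1 gives the following source of stable sentences.

> **(‡)** Let $\psi$ be built by $\exists,\wedge,\vee$ from positively defined predicates and from conditions that, in clean structures, say "these tuples are codes and their values lie in a given relation". Then $\neg\mathrm{Clean}\vee\psi$ is stable.

Indeed, consider a homomorphism between proper structures whose source satisfies the sentence. If the target is not clean, it satisfies the sentence too. Otherwise both structures are clean, and the witnesses for $\psi$ are mapped to witnesses with the same values.

We also need paths along two binary symbols $S_0,S_1$. Define $\mathrm{Path}_0:=S_0\vee S_1$, $L^b_0:=S_b$, and

$$\begin{aligned}
\mathrm{Path}_{j+1}(x,y)&:=\exists z\,(\mathrm{Path}_j(x,z)\wedge\mathrm{Path}_j(z,y)),\\
L^b_{j+1}(x,y,\bar p,p_j)&:=\exists z\,\big[(B_0(p_j)\wedge L^b_j(x,z,\bar p)\wedge\mathrm{Path}_j(z,y))\\
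&\qquad\quad\vee(B_1(p_j)\wedge\mathrm{Path}_j(x,z)\wedge L^b_j(z,y,\bar p))\big].
\end{aligned}$$

This program is positive. If $\bar p$ has $0$-value $i$, then $L^b_n(x,y,\bar p)$ says that some path of length $2^n$ from $x$ to $y$ has letter $b$ at position $i$.

### C.3 DL-Lite$_{\mathcal R}$ and $\mathcal{EL}$

**Lemma 5.** *Let $\mathcal K$ have a canonical model $\mathcal I$. Suppose that CQs $\mathrm{Root}(x)$, $S_0(x,y)$ and $S_1(x,y)$ have the following properties in $\mathcal I$.*

- *There are elements $d_w$, for $w\in\{0,1\}^*$, with $\mathrm{Root}(d_\varepsilon)$ and $S_b(d_w,d_{wb})$.*
- *No element is reached from $\mathrm{Root}$ elements along two different words of the same length.*

*Then EVAL$_{\mathsf{ans}}$ is AExp$_{\rm pol}$-hard for Boolean queries over $\mathcal K$, under Requirements 1 and 6.*

*Proof.* Second-order propositional sentences quantify over propositions and Boolean functions. Deciding their truth is AExp$_{\rm pol}$-complete, even if functions are applied only to propositional variables [16, Proposition 2.3 and Lemma 3.10]. Let $\Phi$ be such a sentence. By repeating arguments, we may assume that all its functions have the same arity $n\geq1$.

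Complete the three CQs to a view by putting $D(x):=\exists y\,S_0(x,y)$ and $B_b(x):=\exists z\,(\mathrm{Root}(z)\wedge S_b(z,x))$. Take the counter system of width $n$ and height 2 with $a_1=1$, $a_2=0$ and

$$\mathrm{Cell}_1^b(y,\bar p):=\exists x\,(\mathrm{Root}(x)\wedge L^b_n(x,y,\bar p)),\qquad \mathrm{Cell}_2^0:=\text{true},\qquad\mathrm{Cell}_2^1:=\text{false}.$$

The $1$-values are the truth tables of $n$-ary functions. The sentence $\mathrm{Code}_2$ says that all of them occur.

Translate $\Phi$ into $\Phi^*$ as follows. Propositional variables range over $B_0\cup B_1$, and function variables range over $1$-codes. The atom $p$ becomes $B_1(p)$, and $f(\bar p)$ becomes $\mathrm{Bit}_1(f,\bar p)$. In every clean structure satisfying $\mathrm{Code}_2$, the sentence $\Phi^*$ holds iff $\Phi$ is true. By (‡), the sentence

$$\varphi:=\neg\mathrm{Clean}\vee(\mathrm{Code}_2\wedge\Phi^*)$$

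is stable.

The structure $V(\mathcal I)$ contains all $d_w$. By the two hypotheses, it is proper, is clean and satisfies $\mathrm{Code}_2$. So $q_\varphi$ is true over $\mathcal I$ iff $\Phi$ is true. Being equivalent to a UCQ, $q_\varphi$ is true over $\mathcal I$ iff it is true in all models. Now apply (†). ∎

*Proof of Theorem 1(1), first two rows.* The full binary tree is a canonical model of the KB of Example 1. It is also a canonical model of the $\mathcal{EL}$ KB with the same ABox and the axioms $\mathtt{Person}\sqsubseteq\exists s.\mathtt{Person}$ for the two roles $s$. Apply Lemma 5 with $\mathrm{Root}=\mathtt{Person}$ and these roles as $S_0,S_1$. ∎

*Proof of Corollary 1.* Every canonical model of this KB is homomorphically equivalent to the tree. So over it $q_0$ is false, and $q_\varphi$ is true iff $\Phi$ is. Hence the Boolean SJO query $q_1$ is true over it iff $\Phi$ is. On such queries $\mathsf{mCanAns}$ is evaluation over the canonical model. Finally, PSpace $\subseteq$ NExpTime $\subseteq$ AExp$_{\rm pol}$. ∎

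*Proof of Theorem 2(1).* Let $R$ lie on two distinct simple cycles. Let $u_0,u_1$ list the roles visited along them, after leaving $R$ and up to the return to $R$. Each word contains $R$ only at its end, so neither is a prefix of the other.

Take $\mathcal A=\{R(c,a),\mathrm{Root}(a)\}$, with $\mathrm{Root}$ a fresh concept name. This KB is satisfiable because $R$ is. The only entailed role atoms are those between $c$ and $a$ implied by $R$. Also, $\mathcal K\models\exists S(a)$ iff $\mathcal T\models\exists R^-\sqsubseteq\exists S$. Hence $a\rightsquigarrow S$ iff $R\rightsquigarrow S$.

In the model of Section 5.2, a child $d\cdot S$ is the *only* $S$-successor of $d$. Other children are excluded by the minimality of $S$ and the choice of representatives. The parent and the individuals are excluded by the second condition in each clause defining $\rightsquigarrow$.

Let $S_b(x,y)$ be the path CQ along $u_b$. The only element reached from $a$ along $b_1\cdots b_l$ is then $a\,u_{b_1}\cdots u_{b_l}$. Different words give different elements, so Lemma 5 applies. ∎

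The remaining reductions use the ABox

$$\mathcal A_0=\{D(c_0),B_0(c_0),D(c_1),B_1(c_1)\}$$

and the view that restricts a graph to the concept name $D$. In every model $\mathcal I$ of $\mathcal A_0$, either $q_0$ is true or $V(\mathcal I)$ is proper. So $q_\varphi$ is true in all models of a KB containing $\mathcal A_0$ iff $\varphi$ holds in all those $V(\mathcal I)$ that are proper.

*Proof of Theorem 2(2).* Choose $D,B_0,B_1$ outside $\mathcal T$. Then $\mathcal A_0$ is itself a model of $\langle\mathcal T,\mathcal A_0\rangle$, and its view is proper. For a quantified Boolean sentence $\Phi$, the translation $\Phi^*$ above has the truth value of $\Phi$ in every proper structure. It is therefore stable, and (†) gives the reduction. ∎

### C.4 $\mathcal{ALC}$

**Lemma 6.** *Theorem 1(1) holds for $\mathcal{ALC}$, with the ABox $\mathcal A_0\cup\{C(a)\}$ and the TBox*

$$D\sqsubseteq\exists S_0.D\sqcap\exists S_1.D\sqcap(B_0\sqcup B_1),\qquad C\sqsubseteq D\sqcap\exists\mathit{next}.C.$$

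*Proof.* Fix a nondeterministic machine $M$ running in triply exponential time, and let $w$ be an input. Take the counter system of width $n$ and height 3 with $a_1=2$, $a_2=1$, $a_3=0$ and

$$\begin{aligned}
\mathrm{Cell}_1^b((x,y),\bar p)&:=L^b_n(x,y,\bar p),\\
\mathrm{Cell}_2^b(x,(x',y))&:=C(x)\wedge x=x'\wedge B_b(y),\\
\mathrm{Cell}_3^b((),x)&:=B_b(x).
\end{aligned}$$

Put $Z=2^{N_1/4}$. Choose $n\ge2$, polynomial in $|w|$, so that $Z$ exceeds the dimensions and the alphabet size of a computation table of $M$ on $w$.

*Encoding runs.* Consider a clean structure in which the empty tuple has a $3$-value $g$. A bit position of $g$ is a number with $N_1$ bits. Cutting it into four blocks gives a quadruple of numbers below $Z$. Let $T_g(t,c,s)$ hold iff the bit of $g$ at position $t+cZ+sZ^2$ is 1.

The structure $(\{0,\dots,Z-1\},<,T_g)$ is first-order definable on the $2$-codes, modulo $\mathrm{Eq}_2$. Indeed, all values at levels 0, 1 and 2 occur, by Lemma 4(2). Numbers below $Z$ are the $2$-values whose three upper blocks vanish. The block and offset of a bit are given by the two highest bits and the remaining bits of its position, which is a $1$-value. So blocks can be compared using $\mathrm{Bit}_2$, $\mathrm{Bit}_1$ and $\mathrm{Lt}_0$. The order is $\mathrm{Lt}_2$, and $T_g$ is read off with $\mathrm{Bit}_3$.

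Read $T_g(t,c,s)$ as "cell $c$ holds table symbol $s$ at time $t$". The usual first-order sentence, of size polynomial in $|w|$, states that this is an accepting computation table of $M$ on $w$. Let $\mathrm{Acc}$ be its translation. Its truth depends only on $g$, and it holds for some $g$ iff $M$ accepts $w$. Put

$$\begin{aligned}
\mathrm{Err}&:=\exists x x'\,\big(\mathit{next}(x,x')\wedge\mathrm{Code}_2(x)\wedge\mathrm{Code}_2(x')\wedge\neg\mathrm{Succ}_2(x,x')\big),\\
\varphi&:=\neg\mathrm{Clean}\vee\mathrm{Err}\vee(\mathrm{Code}_3\wedge\neg\mathrm{Acc}).
\end{aligned}$$

By (‡), $\varphi$ is stable. We show that $q_\varphi$ is true in all models iff $M$ does not accept $w$.

*Suppose that $M$ does not accept.* Let $\mathcal I$ be a model such that $V(\mathcal I)$ is clean and falsifies $\mathrm{Err}$. There is an infinite $\mathit{next}$-walk $a=x_0,x_1,\dots$ of $C$-elements.

For each $j$ and each $v<N_1$, some path inside $D$ from $x_j$ spells the bits of $v$. Its endpoint $y$ lies in $B_0\cup B_1$, and $(x_j,y)$ has $1$-value $v$. So every $x_j$ is a $2$-code.

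As $\mathrm{Err}$ fails, the values of the $x_j$ run through all numbers below $N_2$. Each $x_j$ lies in $B_0\cup B_1$, so $\mathrm{Code}_3$ holds. Since $\mathrm{Acc}$ is false, $\varphi$ holds.

*Suppose that $M$ accepts*, and let $g$ encode an accepting table. Take an infinite $\mathit{next}$-path $a=x_0,x_1,\dots$ as the extension of $C$. Attach a fresh infinite binary $\{S_0,S_1\}$-tree to each $x_j$, to $c_0$ and to $c_1$. Put every element in $D$ and in exactly one $B_b$, as follows.

- The element $x_j$ gets the bit $g[j\bmod N_2]$.
- The element reached from $x_j$ by the word of length $2^n$ spelling $v$ gets bit $v$ of $j\bmod N_2$.
- The element $c_1$ gets 1, and all remaining elements get 0.

This is a proper model. Any two elements are joined by at most one $\{S_0,S_1\}$-path, so $1$-values are unique. The $2$-codes are the $x_j$, with unique values $j\bmod N_2$, and the unique $3$-value is $g$. So the model is clean, $\mathrm{Err}$ fails and $\mathrm{Acc}$ holds. Thus $\varphi$ is false.

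The lemma follows from (†). ∎

### C.5 $\mathcal{SH}$

**Lemma 7.** *Theorem 1(1) holds for $\mathcal{SH}$, with the ABox $\mathcal A_0\cup\{\mathrm{Root}(a),D(a)\}$ and the TBox*

$$D\sqsubseteq\exists\mathit{next}.D\sqcap\exists\mathit{down}.D\sqcap(B_0\sqcup B_1),\qquad \mathit{next}\sqsubseteq t,\qquad\mathrm{trans}(t).$$

*Proof.* Satisfiability of first-order sentences over nonempty finite binary words with order is Tower-hard [24, 23]. By the translation into automata, there is a polynomial $p$ such that each satisfiable sentence $\Phi$ has a model whose length is at most a tower of twos of height $p(|\Phi|)$.

Take width 1, height $h=p(|\Phi|)+2$, and all arities equal to 1. Use the positive program

$$\begin{aligned}
\mathrm{Lev}_h(x)&:=\mathrm{Root}(x),\\
\mathrm{Lev}_{k-1}(y)&:=\exists xc\,(\mathrm{Lev}_k(x)\wedge t(x,c)\wedge\mathit{down}(c,y)),\\
\mathrm{Cell}^b_k(x,y)&:=\mathrm{Lev}_k(x)\wedge\exists c\,(t(x,c)\wedge B_b(c)\wedge\mathit{down}(c,y)).
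\end{aligned}$$

For $1\le k\le h$, let $\mathrm{Err}_k$ be the existential closure of

$$\begin{gathered}\mathrm{Lev}_k(x)\wedge t(x,c)\wedge\mathit{next}(c,c')\wedge\mathit{down}(c,y)\wedge\mathit{down}(c',y')\\ {}\wedge\mathrm{Code}_{k-1}(y)\wedge\mathrm{Code}_{k-1}(y')\wedge\neg\mathrm{Succ}_{k-1}(y,y').\end{gathered}$$

Let $\Phi^*$ say that, for some $(h-1)$-code $x$ and some $(h-2)$-code $\ell$, the bits of $x$ up to position $\ell$ form a model of $\Phi$. To write it, let the variables of $\Phi$ range over the $(h-2)$-codes up to $\ell$. Replace equality, order and the letter predicate by $\mathrm{Eq}_{h-2}$, $\mathrm{Lt}_{h-2}$ and $\mathrm{Bit}_{h-1}(x,\cdot)$.

By Lemma 4(2), in a clean structure with an $h$-code, $\Phi^*$ holds iff $\Phi$ is satisfiable. By (‡), the sentence

$$\varphi:=\neg\mathrm{Clean}\vee\bigvee_k\mathrm{Err}_k\vee\big(\exists x\,\mathrm{Code}_h(x)\wedge\Phi^*\big)$$

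is stable. We show that $q_\varphi$ is true in all models iff $\Phi$ is satisfiable.

*Suppose that $\Phi$ is satisfiable.* Let $\mathcal I$ be a model such that $V(\mathcal I)$ is clean and falsifies every $\mathrm{Err}_k$. We show by induction that each element of $\mathrm{Lev}_k$ is a $k$-code. For $k=0$ this follows from $D\sqsubseteq B_0\sqcup B_1$.

For $k>0$, let $x\in\mathrm{Lev}_k$. Take a $\mathit{next}$-walk $x,e_0,e_1,\dots$ inside $D$, and a $\mathit{down}$-successor $y_j\in D$ of each $e_j$. Then $t(x,e_j)$ holds for all $j$. So $y_j$ lies in $\mathrm{Lev}_{k-1}$ and is a code by induction. As $\mathrm{Err}_k$ fails, the values of the $y_j$ run through all numbers below $N_{k-1}$. Each $e_j$ carries a bit, so $x$ is a $k$-code.

In particular $a$ is an $h$-code, and $\varphi$ holds.

*Suppose that $\Phi$ is unsatisfiable.* It suffices to find a clean model that falsifies every $\mathrm{Err}_k$. Take the forest $\{a,c_0,c_1\}\cdot\{\mathit{next},\mathit{down}\}^*$. Let $D$ hold everywhere and $\mathrm{Root}$ only at $a$, and let $t$ be the transitive closure of $\mathit{next}$.

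Give $a$ level $h$ and number 0. If $x$ has level $k\ge1$ and number $v$, then for each $j\ge0$:

- give $x\cdot\mathit{next}^{j+1}$ the bit $v[j\bmod N_{k-1}]$;
- give $x\cdot\mathit{next}^{j+1}\cdot\mathit{down}$ level $k-1$ and number $j\bmod N_{k-1}$.

An element of level 0 gets its number as its bit. The element $c_1$ gets 1, and all remaining elements get 0. Each element receives exactly one bit, so this is a proper model.

The predicate $\mathrm{Lev}_k$ holds exactly at the elements of level $k$. By induction on $k$, each of them has its number as its only $k$-value. For $k\ge1$, no other element has a $k$-value. So the model is clean and falsifies every $\mathrm{Err}_k$.

The lemma follows from (†). ∎

## D Complexity Proofs: Upper Bounds

We prove Theorems 1(2) and 2(3) for $\mathsf{ans}_{\mathsf{sel}}$, with the selections of Section 5. The requirements hold by Proposition 2. For an empty TBox the problem is in PSpace, so assume $\mathcal T\ne\emptyset$.

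### D.1 Reduction to First-Order Sentences

The left join distributes over unions in its first argument. Unwinding Definition 1, we have $\omega\in\mathsf{ans}_{\mathsf{sel}}(q,\mathcal K)$ iff there are a decomposition

$$q=(\cdots(p\ \mathrm{OPT}\ p_1)\cdots)\ \mathrm{OPT}\ p_j\qquad(j\ge0)$$

and a restriction $\omega'$ of $\omega$ with two properties:

- $\omega'\in\mathsf{selAns}(p,\mathcal K)$;
- $\omega$ results from $\{\omega'\}$ by successive left joins with $\mathsf{eRAns}(p_1,\mathcal K),\dots,\mathsf{eRAns}(p_j,\mathcal K)$.

Given $E(\mathcal K)$, the second property is decidable in PSpace. The graph $E(\mathcal K)$ is computable in polynomial time for DL-Lite$_{\mathcal R}$ and in exponential time for $\mathcal{SHI}$. All our classes are closed under existential quantification over strings of polynomial length. So it suffices to decide membership in $\mathsf{selAns}$, for mappings into $\mathsf{aDom}(\mathcal K)$.

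Add to each selected model an isolated individual standing for "unbound", and mark each individual by its own unary predicate. A partial mapping is now a tuple. The definition of $\mathsf{sparqlAns}$ becomes a program with one predicate per subquery. By Lemma 2, we obtain in polynomial time a prenex sentence $\chi$ expressing that the given mapping answers the given query. It remains to decide whether $\chi$ holds in all selected models.

Let $m$ be the number of quantifiers of $\chi$, and put $r=7^m$. We use the following consequence of Gaifman's theorem [13].

> **(L)** In any structure, two tuples with isomorphic $r$-neighbourhoods satisfy the same formulas of quantifier rank at most $m$.

The *tail* of an element of an unfolding consists of its last $r+1$ edges, or of the whole path if it is shorter. The tail determines the $r$-neighbourhood up to isomorphism. Suppose that $b$ and $b'$ have the same tail and are both at distance greater than $2r+1$ from a tuple $\bar a$. Then (L) applies to $\bar ab$ and $\bar ab'$.

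### D.2 Canonical Models

**Lemma 8.** *Consider the unfolding of a generator with $g$ vertices, and put $H=3r+g+3$. The truth of $\chi$ does not change if its $i$-th quantifier is restricted to paths of length at most $iH$, for every $i$.*

*Proof.* Let $\bar a$ consist of paths of length at most $\ell=(i-1)H$, and let $b$ be longer than $\ell+H$. Some vertex repeats among the positions $\ell+2r+2,\dots,\ell+2r+2+g$ of $b$. Cutting out the cycle between the repetitions preserves the tail, and leaves a path longer than $\ell+2r+1$.

Iterating, we obtain $b'$ of length at most $iH$ with the same tail as $b$. Both are at distance greater than $2r+1$ from $\bar a$. By (L), $b'$ can replace $b$. The claim follows by induction from the innermost quantifier outwards. ∎

For Horn-$\mathcal{ALCHI}$ and DL-Lite$_{\mathcal R}$, the bound $mH$ is exponential. An alternating machine computes the generator, chooses the $m$ paths, and evaluates the matrix of $\chi$. This gives AExp$_{\rm pol}$.

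For a thin DL-Lite$_{\mathcal R}$ TBox, the generator has polynomial size, and each strongly connected component is a single vertex or a cycle. A path is uniquely described by listing, for each component it visits, its entry vertex and the number of steps taken inside.

With numbers in binary, the paths of Lemma 8 have descriptions of polynomial size. The last vertex and the parent of a path are computable from its description in polynomial time. The alternating machine thus runs in polynomial time, which gives PSpace. This proves Theorem 2(3) and the first two rows of Theorem 1(2).

### D.3 Forest Models

**Lemma 9.** *For $\mathcal{ALCHI}$ KBs, the existence of a forest model that falsifies $\chi$ is in N3ExpTime.*

*Proof.* Without transitivity, a forest model is itself a forest. Decorate it with the $k$ child relations and the extensions of all subconcepts of $C_{\mathcal T}$. Its degree is at most some $d\ge2$ polynomial in $|\mathcal K|$.

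The *profile* of an element is the isomorphism type of its decorated $r$-neighbourhood. The number $W$ of possible profiles is at most triply exponential. Whether a decorated forest is a correctly decorated model can be checked on the individuals and the occurring profiles. Put $\theta=m\,d^{2r+2}+1$.

*Grafting.* Let $e,e'$ be anonymous elements with the same profile, possibly in different decorated forests. Replace the subtree at $e$ by a copy of the subtree at $e'$. Then every element has the profile of the element it comes from.

To see this, note that the isomorphism between the two neighbourhoods respects the child relations. It therefore matches the parts inside the subtrees, and also the parts outside them. Any path of length at most $r$ that crosses the graft stays within distance $r$ of it.

*A small generator.* Let $\mathcal J$ be a forest model that falsifies $\chi$. For each profile, mark $\theta$ elements having it, or all of them if there are fewer. The individuals have unique profiles, so they are marked.

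Suppose that an anonymous $e$ has a proper descendant $e'$ with the same profile, and that their subtrees contain the same nonempty set of marked elements. Then graft the subtree of $e'$ at $e$. This keeps all marked elements and reduces the number of their ancestors, so it can be repeated only finitely often.

When no such pair remains, let $P$ consist of the marked elements and their ancestors. It has at most $\theta W$ marked nodes and at most $\theta W$ branching nodes. The other nodes form at most $2\theta W$ chains, each with pairwise distinct profiles. Hence $|P|\le2\theta W(W+1)$.

For each profile occurring outside $P$, choose a representative outside $P$. Take $P$ and these representatives as the vertices of a generator. For each child of a vertex, add an edge carrying its index and roles. The edge leads to the child if it lies in $P$, and to the representative of its profile otherwise.

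The unfolding $\mathcal J'$ is the limit of graftings performed level by level outside $P$. So every element of $\mathcal J'$ has the profile of its last vertex, and $\mathcal J'$ is a forest model. A profile with fewer than $\theta$ occurrences in $\mathcal J$ occurs equally often in $\mathcal J'$. Every other profile occurs at least $\theta$ times in both.

We now use Hanf's theorem [10], whose back-and-forth proof also applies to infinite structures. Suppose that all $3^m$-neighbourhoods in two structures have fewer than $s$ elements. Suppose also that each isomorphism type of such neighbourhoods occurs equally often in both, or more than $ms$ times in both. The theorem states that the structures then agree on sentences of quantifier rank at most $m$. With $s=d^{r+1}$, it follows that $\mathcal J'$ falsifies $\chi$.

*The algorithm.* Guess a decorated generator of triply exponential size, with at most one outgoing edge per vertex and child index. Its unfolding has triply exponentially many tails. Check on their neighbourhoods that it is a forest model.

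For each tail, list $\theta$ elements having it, or all of them if there are fewer. A breadth-first search that keeps at most $\theta$ paths per vertex provides these lists.

Evaluate $\chi$ recursively. After a tuple $\bar a$ has been chosen, let the next quantifier range over the listed elements and the elements within distance $2r+1$ of $\bar a$. Fewer than $\theta$ elements are that close to $\bar a$. So for any omitted element $b$, some listed element has the same tail and is also far from $\bar a$. By (L), the evaluation is correct.

The recursion has depth $m$ and triply exponential branching, so it takes triply exponential time. ∎

This proves the third row of Theorem 1(2).

For $\mathcal{SHI}$, enumerate the possible sets of role atoms between individuals. The rest of a forest is described by polynomially many subsets of $\mathsf{aDom}(\mathcal K)\cdot\{1,\dots,k\}^*$. These give its domain, its concept names, and the roles linking each node to its parent.

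In the closure of the forest, $R(x,y)$ holds in two cases. Either $x$ and $y$ are linked by a subrole of $R$, or they are joined by a nonempty path along subroles of one transitive subrole of $R$. Both conditions are expressible in monadic second-order logic.

The statement "every forest model with these atoms satisfies $\chi$" is therefore a monadic second-order sentence of polynomial size over a full tree of polynomial branching. Rabin's automata construction [20] decides it in time bounded by a tower of polynomial height. This proves the last row of Theorem 1(2). ∎
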